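# A short convergence proof for an inertial split variational inclusion method, and the scope of its Banach space form

Claude

*Autonomous unpublished manuscript*

## Abstract

Oyewole, Izuchukwu, Okeke and Mewomo proved weak convergence of an inertial method for a split variational inclusion between Banach spaces $X_1$ and $X_2$, assuming that the smoothness constant $k$ of $X_1$ satisfies $k^2<\frac12$. We prove their theorem, as stated, in two lines. The reason is degenerate: the assumption forces $X_1=\{0\}$. We therefore also prove their Hilbert space version, which is not degenerate and does not follow from that theorem. For maximal monotone and inverse strongly monotone operators, under their summability and parameter conditions, one elementary inequality gives both the descent estimate and the identification of the limit. Finally, we show that without the restriction on $k$ the Banach space statement is false for every nonzero $X_1$.

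*Keywords:* inertial method, split variational inclusion, accretive operator, smoothness constant, weak convergence.

*2020 MSC:* 47H05, 47H06, 47J25, 46B20.

## 1. Introduction

Let $X$ be a smooth real Banach space. Its duality mapping $J:X\to X^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. An operator $T:X\to2^X$ is *accretive* if $\langle u-v,J(x-y)\rangle\ge0$ whenever $u\in Tx$ and $v\in Ty$. For $\alpha>0$, a mapping $S:X\to X$ is *$\alpha$-inverse strongly accretive* if
$$\langle Sx-Sy,J(x-y)\rangle\ge\alpha\|Sx-Sy\|^2\qquad(x,y\in X).$$
In a Hilbert space $J$ is the identity, and one says *monotone* instead of accretive.

### 1.1. Splitting for a sum of two operators

The zeros of $T+S$ are the fixed points of $(I+\mu T)^{-1}(I-\mu S)$, for any $\mu>0$. Iterating this mapping is the forward-backward method, which goes back to Lions and Mercier [9] and Passty [16]. See [6] for a survey.

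### 1.2. Split variational inclusion

Take such a pair $(T_i,S_i)$ on each of two spaces $X_1,X_2$, and a bounded linear operator $A:X_1\to X_2$. The split variational inclusion problem asks for a point of
$$\Gamma=\{q\in X_1:\ 0\in(T_1+S_1)q,\ \ 0\in(T_2+S_2)Aq\}.$$
Moudafi [12] introduced it in Hilbert spaces. Zhang and Wang [18] treated a related fixed point problem in Banach spaces, under the restriction $k<1/\sqrt2$ on the smoothness constant of $X_1$ (see (2.1) below).

Chidume [5], discussing a theorem of Tang et al. with the same restriction, pointed out that it lacks the intended generality. Among the spaces $\ell_p$ with $2\le p<\infty$, even $k\le1/\sqrt2$ leaves only $\ell_2$.

### 1.3. The inertial method

Alvarez and Attouch [1] added an inertial term to the proximal point algorithm. Their analysis was extended to splitting by Moudafi and Oliny [13], and to fixed point iterations by Maingé [10]; see also [11]. Put
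$$Q_\mu=(I+\mu T_1)^{-1}(I-\mu S_1),\qquad P_\mu=(I+\mu T_2)^{-1}(I-\mu S_2),$$
and let $J_i$ be the duality mapping of $X_i$. Oyewole, Izuchukwu, Okeke and Mewomo [15] studied the following iteration, started from $x_0,x_1\in X_1$:
$$\begin{cases}u_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=u_n+\gamma J_1^{-1}A^*J_2(P_{\lambda_n}-I)Au_n,\\ x_{n+1}=\alpha_ny_n+(1-\alpha_n)Q_{\lambda_n}y_n,\qquad n\ge1.\end{cases}\tag{1.1}$$
Here and throughout, $\gamma>0$, $\alpha_n\in(0,1)$ and $0\le\theta_n\le\theta<1$. Their main result is as follows.

**Theorem 1.1** ([15, Theorem 3.2]). *Let $X_1$ be a uniformly convex, 2-uniformly smooth real Banach space with Opial's property, and let $X_2$ be a real Banach space with Fréchet differentiable norm. Let $A:X_1\to X_2$ be bounded and linear, let $T_i$ be accretive and $S_i$ be $\alpha$-inverse strongly accretive on $X_i$, and suppose $\Gamma\ne\emptyset$. Assume:*

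1. $\sum_n\theta_n\|x_n-x_{n-1}\|^2<\infty$;
2. $\liminf_n\alpha_n(1-\alpha_n)>0$;
3. *$\gamma\|A\|^2<1-2k^2$, where the smoothness constant $k$ of $X_1$ satisfies $0<k^2<\frac12$;*
4. *$0<\lambda\le\lambda_n\le b<2\alpha/c$, where $c>1$.*

*Then the sequence $\{x_n\}$ given by (1.1) converges weakly to a point of $\Gamma$.*

The proof in [15] uses Maingé's lemma, inequalities for uniform convexity and smoothness, a comparison of step sizes, the demiclosedness principle and Opial's property. We establish three things.

- **Theorem 1.1 follows from the definition of $k$** (Theorem 3.1). Condition (3) forces $X_1=\{0\}$, so the theorem is true but says nothing about nonzero spaces. This is a small sharpening of Chidume's objection [5].
- **The Hilbert space version has a short, self-contained proof** (Theorem 3.4). This version is [15, Corollary 3.3], in which (3) becomes $\gamma\|A\|^2<1$. It needs its own proof, since $2k^2=1$ in a nonzero Hilbert space. Ours needs no averaged operators, no demiclosedness principle and no theorem on maximality of a sum.
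- **The degeneracy cannot be avoided** (Proposition 4.2 and Example 4.3). Take any nonzero $X_1$ of the above type, with $k$ unrestricted, and let $X_2=(\mathbb R^2,\|\cdot\|_4)$. Then there is a linear problem on which (1.1) diverges for every $\gamma>0$ and every constant $\lambda_n$.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $[t]_+=\max\{t,0\}$. The duality mapping satisfies $J(tx)=tJx$ for real $t$. It is bijective when the space is smooth and uniformly convex.

The *smoothness constant* of a 2-uniformly smooth space is the best constant $k$ in
$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+2k^2\|y\|^2\qquad\text{for all }x,y.\tag{2.1}$$
This is the meaning of $k$ in [15], where the inequality is taken from Xu [17].

Resolvents of accretive operators are single-valued and nonexpansive. As is implicit in (1.1), we take them to be defined everywhere. In a Hilbert space this means that the operator is maximal monotone [4].

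For a pair $(T,S)$ and $\mu>0$, define the residual
$$R_\mu=I-(I+\mu T)^{-1}(I-\mu S).$$
By the definition of the resolvent,
$$r=R_\mu x\iff \frac r\mu-Sx\in T(x-r).\tag{2.2}$$
In particular, $R_\mu x=0$ if and only if $0\in(T+S)x$.

## 3. Main results

We begin with the theorem as it is stated in [15].

**Theorem 3.1.** *Under the hypotheses of Theorem 1.1, $X_1=\Gamma=\{0\}$. In particular, Theorem 1.1 holds.*

**Proof.** Taking $x=0$ in (2.1) gives $\|y\|^2\le2k^2\|y\|^2$ for every $y\in X_1$. Since $2k^2<1$, we get $X_1=\{0\}$. As $\Gamma\neq\emptyset$, it follows that $x_n=0\in\Gamma$ for all $n$. $\square$

**Remark 3.2.** There is also a short proof that uses the hypotheses only in the way [15] does, without setting $x=0$. In [15], $c$ is a constant for which (2.1), with $c$ in place of $2k^2$, is assumed in both spaces. Hence
$$\|(I-\lambda_nS_i)x-(I-\lambda_nS_i)y\|^2\le\|x-y\|^2-\lambda_n(2\alpha-c\lambda_n)\|S_ix-S_iy\|^2,$$
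so $P_{\lambda_n}$ and $Q_{\lambda_n}$ are nonexpansive.

Fix $q\in\Gamma$, and put $w=u_n-q$, $r=(I-P_{\lambda_n})Au_n$ and $v=\gamma J_1^{-1}A^*J_2r$. Since $P_{\lambda_n}$ fixes $Aq$, we have $\|Aw-r\|\le\|Aw\|$. Therefore
$$2\langle w,J_1v\rangle=2\gamma\|r\|^2+2\gamma\langle Aw-r,J_2r\rangle\ge\gamma\|r\|^2-\gamma\|A\|^2\|w\|^2.$$
Also $\|v\|^2\le\gamma^2\|A\|^2\|r\|^2\le\gamma\|r\|^2$. With $\kappa=(\gamma\|A\|^2+2k^2)^{1/2}<1$, inequality (2.1) now gives $\|y_n-q\|=\|v-w\|\le\kappa\|w\|$. Thus
$$\|x_{n+1}-q\|\le\|y_n-q\|\le\kappa\|x_n-q\|+\theta_n\|x_n-x_{n-1}\|.$$
The last term tends to zero by (1), so $x_n\to q$ in norm. The factor $\kappa^2$ already appears in [15, (3.4)], but is afterwards replaced by $1$. This argument has the same degenerate scope as Theorem 3.1.

We turn to Hilbert spaces. The next lemma contains all that we need to know about the operators.

**Lemma 3.3.** *Let $T$ be maximal monotone and $S$ be $\alpha$-inverse strongly monotone on a real Hilbert space.*

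*(i) If $0\in(T+S)q$ and $0<\mu\le2\alpha$, then $2\langle R_\mu x,x-q\rangle\ge\|R_\mu x\|^2$ for all $x$.*

*(ii) If $z_n\rightharpoonup z$, $\inf_n\mu_n>0$ and $R_{\mu_n}z_n\to0$, then $0\in(T+S)z$.*

**Proof.** Let $r=R_\mu x$ and $r'=R_\nu x'$, with arbitrary points $x,x'$ and step sizes $\mu,\nu>0$. By (2.2), the monotonicity of $T$ and the assumption on $S$,
$$\begin{aligned}\Big\langle\frac r\mu-\frac{r'}\nu,\ (x-x')-(r-r')\Big\rangle&\ge\langle Sx-Sx',(x-x')-(r-r')\rangle\\&\ge\alpha\|Sx-Sx'\|^2-\|Sx-Sx'\|\,\|r-r'\|\\&\ge-\frac1{4\alpha}\|r-r'\|^2.\end{aligned}\tag{3.1}$$

(i) Take $x'=q$, so that $r'=0$. Then $\langle r,x-q\rangle\ge(1-\frac\mu{4\alpha})\|r\|^2\ge\frac12\|r\|^2$.

(ii) Take $x=z_n$, $\mu=\mu_n$, $x'=z$ and $\nu=\alpha$. On the left of (3.1), the first factor tends to $-r'/\alpha$ in norm, and the second tends weakly to $r'$. In the limit, $-\|r'\|^2/\alpha\ge-\|r'\|^2/(4\alpha)$. Hence $R_\alpha z=r'=0$. $\square$

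**Theorem 3.4.** *Let $X_1,X_2$ be real Hilbert spaces and let $A:X_1\to X_2$ be bounded and linear. Let $T_i$ be maximal monotone and $S_i$ be $\alpha$-inverse strongly monotone on $X_i$, and suppose $\Gamma\ne\emptyset$. Assume:*

1. $\sum_n\theta_n\|x_n-x_{n-1}\|^2<\infty$;
2. $\liminf_n\alpha_n(1-\alpha_n)>0$;
3. $\gamma\|A\|^2<1$;
4. $0<\lambda\le\lambda_n\le2\alpha$.

*Then the sequence $\{x_n\}$ given by (1.1) converges weakly to a point of $\Gamma$.*

Condition (4) is weaker than its counterpart in [15, Corollary 3.3], so that result is included.

**Proof.** Put $r_n=(I-P_{\lambda_n})Au_n$ and $s_n=(I-Q_{\lambda_n})y_n$. Then
$$y_n=u_n-\gamma A^*r_n,\qquad x_{n+1}=y_n-(1-\alpha_n)s_n.$$
Fix $q\in\Gamma$, and write $\phi_n=\|x_n-q\|^2$ and $\Delta_n=\phi_n-\phi_{n-1}$. Lemma 3.3(i) gives $2\langle r_n,Au_n-Aq\rangle\ge\|r_n\|^2$ and $2\langle s_n,y_n-q\rangle\ge\|s_n\|^2$. Expanding one square for each line of (1.1), we obtain
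$$\begin{aligned}\|u_n-q\|^2&=\phi_n+\theta_n\Delta_n+\theta_n(1+\theta_n)\|x_n-x_{n-1}\|^2,\\ \|y_n-q\|^2&\le\|u_n-q\|^2-\gamma(1-\gamma\|A\|^2)\|r_n\|^2,\\ \phi_{n+1}&\le\|y_n-q\|^2-\alpha_n(1-\alpha_n)\|s_n\|^2.\end{aligned}$$
Add these, and set $\delta_n=2\theta_n\|x_n-x_{n-1}\|^2$, which is summable by (1):
$$\Delta_{n+1}+\gamma(1-\gamma\|A\|^2)\|r_n\|^2+\alpha_n(1-\alpha_n)\|s_n\|^2\le\theta[\Delta_n]_++\delta_n.\tag{3.2}$$

In particular, $[\Delta_{n+1}]_+\le\theta[\Delta_n]_++\delta_n$. Summation gives
$$(1-\theta)\sum_{n=1}^N[\Delta_n]_+\le[\Delta_1]_++\sum_{n\ge1}\delta_n\qquad\text{for all }N.$$
So $\sum_n[\Delta_n]_+<\infty$, and the nonincreasing sequence $\phi_n-\sum_{j=1}^n[\Delta_j]_+$ is bounded below. Hence $\phi_n$ converges, for every $q\in\Gamma$.

Now $\Delta_n\to0$, so (3.2), (2) and (3) give $r_n\to0$ and $s_n\to0$. Moreover, $\|u_n-x_n\|^2\le\delta_n\to0$ and $y_n-u_n=-\gamma A^*r_n\to0$. If $x_{n_j}\rightharpoonup p$, it follows that $y_{n_j}\rightharpoonup p$ and $Au_{n_j}\rightharpoonup Ap$. Lemma 3.3(ii), applied in each space, gives $p\in\Gamma$.

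Finally, let $p$ and $q$ be weak subsequential limits of the bounded sequence $\{x_n\}$. Both lie in $\Gamma$, so
$$2\langle x_n,p-q\rangle=\|x_n-q\|^2-\|x_n-p\|^2+\|p\|^2-\|q\|^2$$
converges. Taking its limit along the two subsequences gives $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. Thus $\{x_n\}$ converges weakly to a point of $\Gamma$. $\square$

**Remark 3.5.** The summation of $[\Delta_n]_+$ is due to Alvarez and Attouch [1], and the last paragraph is Opial's argument [14]. For $\mu=\nu$, inequality (3.1) is a known estimate; see [2, Lemma 3.2 and the proof of Theorem 3.3], and compare [6, 7].

The simplification comes from allowing $\mu\ne\nu$, so that the same inequality also identifies the limit. That step is usually a separate argument, based on one of the following:

- the demiclosedness principle together with a comparison of step sizes [15];
- a parametric demiclosedness principle [3];
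- maximality of a sum together with closedness of its graph [2].

**Corollary 3.6.** *If $S_1=0$ and $S_2=0$, then Theorem 3.4 holds with (4) replaced by $\inf_n\lambda_n>0$.*

**Proof.** The zero mapping is $\alpha$-inverse strongly monotone for every $\alpha>0$, so Lemma 3.3(i) holds for all $\mu>0$. The upper bound on $\lambda_n$ was used nowhere else. $\square$

## 4. Application and counterexamples

### 4.1. Convex minimization

For $i=1,2$, let $X_i$ be a real Hilbert space and let $M_i:X_i\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Let $N_i:X_i\to\mathbb R$ be convex and differentiable, with $\frac1\alpha$-Lipschitz gradient.

We use three standard facts from [4]. The subdifferential $\partial M_i$ is maximal monotone. The gradient $\nabla N_i$ is $\alpha$-inverse strongly monotone (the Baillon–Haddad theorem). The zeros of $\partial M_i+\nabla N_i$ are the minimizers of $M_i+N_i$. Theorem 3.4 therefore yields the application in [15, Theorem 4.1].

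**Corollary 4.1.** *Suppose that some minimizer $q$ of $M_1+N_1$ is such that $Aq$ minimizes $M_2+N_2$. Under conditions (1)–(4) of Theorem 3.4, the iteration (1.1) with $T_i=\partial M_i$ and $S_i=\nabla N_i$ converges weakly to such a point.*

### 4.2. Counterexamples outside Hilbert spaces

This subsection is not needed for the proofs above. It explains why Theorem 1.1 cannot be made nondegenerate by relaxing the condition on $k$.

Consider vectors $a,d$ in a smooth space such that
$$\|a-d\|<\|a\|\qquad\text{and}\qquad\langle a,Jd\rangle<0.\tag{4.1}$$
A Hilbert space contains no such pair.

**Proposition 4.2.** *Let $X_1,X_2$ be nonzero spaces as in Theorem 1.1, with no restriction on $k$, and suppose that one of them contains a pair satisfying (4.1). Take $T_1=0$, $T_2=0$, $\theta_n=0$ and $\alpha_n=\frac12$.*

*Then there is a bounded linear $A\neq0$ and, for each $\gamma>0$, a number $\alpha>0$ with the following property. For every constant step size $\lambda_n=\lambda>0$, there are linear $\alpha$-inverse strongly accretive $S_1,S_2$ and a starting point for which (1.1) does not converge weakly to a point of $\Gamma$, although $0\in\Gamma$.*

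**Proof.** Put $\beta=-\langle a,Jd\rangle>0$ and $\tau=\|a-d\|/\|a\|<1$. On the space containing $a$ and $d$, define
$$Sz=z-\frac{\langle z,Ja\rangle}{\|a\|^2}(a-d).$$
Then $Sa=d$ and $\|Sz-z\|\le\tau\|z\|$. Consequently,
$$\langle Sz,Jz\rangle\ge(1-\tau)\|z\|^2\ge\tfrac{1-\tau}4\|Sz\|^2.$$
So $S$ is injective and $\alpha$-inverse strongly accretive, where $\alpha=\min\{\frac{1-\tau}4,2\gamma\beta\}$. Let $e$ be a unit vector of the other space.

*Case I: $a,d\in X_2$.* Take $Ax=\langle x,J_1e\rangle a$, $S_1=0$ and $S_2=S$. Then
$$Q_\lambda=I,\qquad(P_\lambda-I)Ae=-\lambda d,\qquad A^*J_2d=-\beta J_1e.$$
One step of (1.1) therefore sends $te$ to $(1+\gamma\lambda\beta)te$. Starting from $x_1=e$, the sequence is unbounded.

*Case II: $a,d\in X_1$.* Take $Ax=\langle x,J_1d\rangle e$, so that $A^*J_2e=J_1d$. Put $u=a-\frac\lambda2d$. Then $Au=-\beta'e$, where $\beta'=\beta+\frac\lambda2\|d\|^2$.

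Take $S_1=S$ and $S_2=(2\gamma\beta')^{-1}I$. The latter is $\alpha$-inverse strongly accretive because $2\gamma\beta'\ge\alpha$. We have $(P_\lambda-I)Au=\frac\lambda{2\gamma}e$. Hence $x_n=u$ implies
$$y_n=u+\tfrac\lambda2d=a,\qquad x_{n+1}=a-\tfrac\lambda2Sa=u.$$
Starting from $x_1=u$, the sequence is constant. But $u\ne0$ because $Au\ne0$, whereas $\Gamma=\{0\}$ because $S$ is injective. $\square$

**Example 4.3.** The space $E=(\mathbb R^2,\|\cdot\|_4)$ is uniformly convex and 2-uniformly smooth. Being finite-dimensional, it has Opial's property. Its duality mapping is $Jz=\|z\|^{-2}(z_1^3,z_2^3)$ for $z\neq0$. For $a=(-1,4)$ and $d=(2,1)$,
$$\|a-d\|^4=162<257=\|a\|^4,\qquad\langle a,Jd\rangle=-\frac4{\sqrt{17}}.$$
Take $X_2=E$ and any nonzero $X_1$ as in Proposition 4.2. Case I gives
$$x_n=\Big(1+\frac{4\gamma\lambda}{\sqrt{17}}\Big)^{n-1}e,$$
which diverges however small $\gamma$ and $\lambda$ are. Thus any other normalization of $k$ under which a nonzero space satisfied (3) would make Theorem 1.1 false.

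Case II applies with $X_1=E$ and $X_2=\mathbb R$. So neither space in Theorem 3.4 can be replaced by a general space of the kind in Theorem 1.1.

**Remark 4.4.** A pair satisfying (4.1) exists in every smooth space of dimension at least three whose norm does not come from an inner product. To see this, write $x\perp y$ if $\|x+ty\|\ge\|x\|$ for all real $t$. James [8] proved that, in a real normed space of dimension at least three, this relation is symmetric only if the norm comes from an inner product.

We may therefore choose $d\perp a_0$ with $a_0\not\perp d$. Smoothness gives $\langle a_0,Jd\rangle=0$. After multiplying $d$ by a suitable nonzero scalar, we have $\|a_0-d\|<\|a_0\|$. Then $a=a_0-\varepsilon d$ and $d$ satisfy (4.1) for small $\varepsilon>0$.

Hence, for spaces as in Proposition 4.2 of dimension at least three, the method converges for all admissible data only when both are Hilbert spaces. We make no claim about non-Euclidean planes in which $\perp$ is symmetric.

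## References

[1] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.* **9** (2001), 3–11.

[2] F. J. Aragón-Artacho, D. Torregrosa-Belén, A direct proof of convergence of Davis–Yin splitting algorithm allowing larger stepsizes, arXiv:2108.01318.

[3] F. Atenas, H. H. Bauschke, M. N. Dao, M. K. Tam, Relocated fixed-point iterations with applications to variable stepsize resolvent splitting, arXiv:2507.07428.

[4] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[5] C. E. Chidume, Remarks on a recent paper titled: "On the split common fixed point problem for strict pseudocontractive and asymptotically nonexpansive mappings in Banach spaces", *J. Inequal. Appl.* **2021** (2021), Article 47.

[6] P. L. Combettes, The geometry of monotone operator splitting methods, arXiv:2310.08443.

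[7] P. Giselsson, Nonlinear forward-backward splitting with projection correction, arXiv:1908.07449.

[8] R. C. James, Inner products in normed linear spaces, *Bull. Amer. Math. Soc.* **53** (1947), 559–566.

[9] P.-L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM J. Numer. Anal.* **16** (1979), 964–979.

[10] P.-E. Maingé, Convergence theorems for inertial KM-type algorithms, *J. Comput. Appl. Math.* **219** (2008), 223–236.

[11] J. J. Maulén, I. Fierro, J. Peypouquet, Inertial Krasnoselskii–Mann iterations, arXiv:2210.03791.

[12] A. Moudafi, Split monotone variational inclusions, *J. Optim. Theory Appl.* **150** (2011), 275–283.

[13] A. Moudafi, M. Oliny, Convergence of a splitting inertial proximal method for monotone operators, *J. Comput. Appl. Math.* **155** (2003), 447–454.

[14] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.* **73** (1967), 591–597.

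[15] O. K. Oyewole, C. Izuchukwu, C. C. Okeke, O. T. Mewomo, Inertial approximation method for split variational inclusion problem in Banach spaces, *Int. J. Nonlinear Anal. Appl.* **11** (2020).

[16] G. B. Passty, Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, *J. Math. Anal. Appl.* **72** (1979), 383–390.

[17] H.-K. Xu, Inequalities in Banach spaces with applications, *Nonlinear Anal.* **16** (1991), 1127–1138.

[18] J. Q. Zhang, G. Wang, On the split common fixed point problem for nonexpansive semigroups in Banach spaces, *Int. Math. Forum* **11** (2016), 451–462.
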